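# On the exact number of factors that survive in one-wave factor analysis under causal effects

Claude

*Autonomous unpublished manuscript*

**Summary.** When latent factors causally affect one another, a single wave of data may eventually be described by fewer factors than generated it. VanderWeele and Batty showed this for convergent processes with an invertible matrix of effects and rapidly decaying normal errors. Here the number of surviving factors is determined for every matrix of effects, without convergence, invertibility or normality, and with a matching lower bound against all factor models. A Jordan block of size $k$ with an eigenvalue of modulus one contributes between $\lceil k/2\rceil$ and $k$ factors, according to an explicit function of the rate at which the errors decay. For convergent processes, the dimension of the limit is found for arbitrary independent errors, and the earlier decay condition is replaced by one that is necessary and sufficient. For normal processes, the sample size needed to detect the lost factors is determined up to a constant. If the factors are rescaled to have constant total variance, the loss of dimension can occur with no decay at all, and the exact condition for this is given.

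*Keywords*: Causal effect; dimensionality; factor analysis; Jordan form; measurement; total variation

## 1. Introduction

A good fit of a one-factor model to one wave of item responses is commonly taken as evidence that the items measure one thing. VanderWeele and Batty (2023) questioned this inference. They considered $p$ indicators $Y^t$ and $m$ latent factors $\eta^t$ satisfying

$$Y^t=\Lambda\eta^t+\varepsilon,\qquad \eta^t=B\eta^{t-1}+W^t, \tag{1}$$

where $B$ contains the causal effects and the errors $W^t$ are independent and normal. Their Theorem 1 assumes that (i) $Y^t$ converges in distribution, (ii) $B$ is invertible, and (iii) $\sum_k B^{-k}W^k$ converges in distribution. It concludes that the limit follows a factor model of dimension $\operatorname{rank}(D^*)$, where $D^*=\lim D^t$ and $D$ is the Jordan form of $B$.

These hypotheses are restrictive. The limit has no factor at all unless $B$ has an eigenvalue exactly equal to one, and (iii) asks errors of full rank to decay faster than the most rapidly decaying mode of $B$. Of the 27 settings simulated in that paper, 24 violate (i) or (iii), although the factors merge in all of them. The theorem also leaves open whether still fewer factors might suffice, and how large a study would be needed to notice the missing ones. The present paper removes the three hypotheses and answers both questions.

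Related phenomena are known elsewhere. Van der Maas *et al.* (2006) showed that mutually reinforcing abilities can imitate a general factor. For linear systems without noise, Gurumoorthy *et al.* (2017) and Bocquet *et al.* (2017) proved that filtering covariances collapse onto the unstable and neutral directions, and Grudzien *et al.* (2018) showed that persistent noise prevents complete collapse. The resulting bound on the rank counts every neutral direction. In (1), as will be seen, up to half of these directions can also be lost, and the noise determines how many.

## 2. Factor Analysis with Arbitrarily Many Causally Related Factors

In (1), let $B$ be any real $m\times m$ matrix, and let $\eta^0,W^1,W^2,\ldots$ be independent with arbitrary distributions. The measurement error $\varepsilon$ is independent of these and is normal with a positive definite diagonal covariance matrix $\Psi$. The letters $c$ and $C$ denote positive constants that do not depend on $t$ or on the sample size, and $x\asymp y$ means $cy\le x\le Cy$.

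Since $Y^t$ need not converge, we need a notion of dimension that does not refer to a limit. Let $\mathcal F_r$ be the set of distributions of $\mu+Lf+e$, where $\mu$ is constant, $L$ is $p\times r$, $f$ is any random $r$-vector, and $e$ is independent of $f$ and has independent components. Neither $f$ nor $e$ need be normal. Put

$$\Delta_r(Y)=\inf_{Q\in\mathcal F_r}\ \sup_A\,|\Pr(Y\in A)-Q(A)|.$$

This distance is unchanged when the indicators are standardized. The *long-run dimension* $d^*$ is the least $r$ for which $\Delta_r(Y^t)\to0$.

We measure the spread of a real random variable $X$ by $V(X)=\mathbb E\min\{1,(X-\tilde X)^2\}$, where $\tilde X$ is an independent copy. For a number $0<a\le2$ and a sequence $\sigma_t\ge0$, consider the following conditions.

- **(A1)** $V(u'W^t)\le C(\sigma_t|u|)^a$ for all $u$ and $t$.
- **(A2)** $V(u'W^t)\ge c\min\{1,(\sigma_t|u|)^a\}$ for all $u$ and $t$.
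- **(A3)** Two disjoint sets of $m$ rows of $\Lambda$ form invertible matrices $\Lambda_1$ and $\Lambda_2$, and $\eta^0$ is not concentrated on an affine hyperplane.

Condition (A1) holds whenever $\mathbb E|W^t-c_t|^a\le\sigma_t^a$ for some constants $c_t$. Both (A1) and (A2) hold with $a=2$ if $W^t=c_t+\sigma_t\xi^t$ and the $\xi^t$ have a common distribution with finite, nonsingular covariance. They hold with $a<2$ if the $\xi^t$ are instead isotropic $a$-stable. Condition (A3), a version of the condition of Anderson and Rubin (1956), says that $m$ factors are present and measured at the outset. Two pure indicators per factor suffice for the requirement on $\Lambda$.

Let $q\in\{0,1,\ldots,\infty\}$ be the number of integers $i\ge1$ for which

$$t^{\,i-1+1/a}\sigma_t\to0 .$$

To each complex Jordan block $J$ of $B$, with eigenvalue $\lambda$ and size $k$, assign

$$d_J=\begin{cases}k & \text{if }|\lambda|>1,\\ \max\{\lceil k/2\rceil,\;k-q\} & \text{if }|\lambda|=1,\\ 0 & \text{if }|\lambda|<1\text{ and }\sigma_t\to0,\\ k & \text{if }|\lambda|<1\text{ and }\sigma_t\not\to0.\end{cases}$$

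We call blocks with $|\lambda|>1$, $|\lambda|=1$ and $|\lambda|<1$ explosive, neutral and stable. Put $d=\sum_Jd_J$ and

$$d_0=\sum_{\text{explosive}}k+\sum_{\text{neutral}}\lceil k/2\rceil .$$

**Theorem 1** *For every real matrix $B$ the following hold.*

*(a) Under (A1), $d^*\le d$.*

*(b) Under (A3), $d^*\ge d_0$, whatever the distributions of the $W^t$.*

*(c) Under (A1)–(A3), with $\sigma_t$ non-increasing, $d^*=d$.*

The proof uses three lemmas. The first translates distance from a factor model into a property of the latent vector. With $E$ ranging over subspaces of $\mathbb R^m$, put

$$\kappa_r(\eta)=\inf_{\dim E=m-r}\ \sup_{u\in E,\ |u|\le1}V(u'\eta).$$

**Lemma 1** *Let $Y=\Lambda\eta+\varepsilon$ with $\eta$ independent of $\varepsilon$. Then $\Delta_r(Y)\le C\kappa_r(\eta)^{1/2}$. If $\Lambda$ is as in (A3), then also $\Delta_r(Y)\ge c\,\kappa_r(\eta)$. The constants depend only on $\Lambda$ and $\Psi$.*

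**Proof**. Suppose $\dim E=m-r$ and $V(u'\eta)\le\kappa$ on the unit ball of $E$. Let $\Pi$ be the orthogonal projection onto $E$. Summing over an orthonormal basis of $E$ gives $\mathbb E\min\{1,|\Pi(\eta-\tilde\eta)|^2\}\le m\kappa$. By Fubini's theorem the same bound holds with $\tilde\eta$ replaced by some fixed $z$. The vector $\hat\eta=\eta-\Pi(\eta-z)$ lies in an affine subspace of dimension $r$, so the distribution of $\Lambda\hat\eta+\varepsilon$ is in $\mathcal F_r$. Conditioning on $\eta$, its total variation distance from that of $Y$ is at most $C\,\mathbb E\min\{1,|\Pi(\eta-z)|\}\le C(m\kappa)^{1/2}$.

For the lower bound, let $Q\in\mathcal F_r$ be at distance $\Delta$ from the distribution of $Y$. Let $Y_{(1)},Y_{(2)}$ be the two sets of indicators in (A3), and put $Z_i=\Lambda_i^{-1}Y_{(i)}$. Under $Q$, the vector $Z_1$ has an $m\times r$ loading matrix, which is annihilated by all $u$ in some subspace $E$ of dimension $m-r$. For such $u$, the variable $u'Z_1$ is a function of the errors of the first set alone, and so is independent of $Z_2$ under $Q$. Under the true distribution, therefore,

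$$\left|\mathbb Ee^{isu'(Z_1-Z_2)}-\mathbb Ee^{isu'Z_1}\,\mathbb Ee^{-isu'Z_2}\right|\le6\Delta .$$

Now $u'Z_1$ and $u'Z_2$ are each equal to $u'\eta$ plus a normal error, and the two errors are independent. The left side is thus $e^{-s^2v/2}\{1-|\mathbb Ee^{isu'\eta}|^2\}$, where $v\le C$ if $|u|\le1$. Hence $\mathbb E\{1-\cos(su'(\eta-\tilde\eta))\}\le C\Delta$ for $0\le s\le1$. Integrating over $s$ and using $1-(\sin x)/x\ge\min(1,x^2)/7$ gives $V(u'\eta)\le C\Delta$. ∎

The second lemma is a standard estimate of the kind underlying the three-series theorem.

**Lemma 2** *For independent real random variables $X_s$,*

$$c\min\Big\{1,\sum_sV(X_s)\Big\}\le V\Big(\sum_sX_s\Big)\le\sum_sV(X_s),$$

*with $c$ an absolute constant. If $\xi$ is a random vector not concentrated on an affine hyperplane, then $V(u'\xi)\ge c_\xi\min(1,|u|^2)$ for some $c_\xi>0$.*

**Proof**. Put $U_s=X_s-\tilde X_s$, $S=\sum U_s$ and $R=\sum U_s^2$. Given the $|U_s|$, the signs are independent and uniform, so $S$ has second moment $R$ and fourth moment at most $3R^2$. The Paley–Zygmund and Jensen inequalities give

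$$\tfrac1{24}\,\mathbb E\min(1,R)\le\mathbb E\min(1,S^2)\le\mathbb E\min(1,R).$$

Clearly $\mathbb E\min(1,R)\le\sum V(X_s)$. Since $e^{-x}\le1-\min(1,x)/2$ for $x\ge0$, we also have $\mathbb E\min(1,R)\ge1-\mathbb Ee^{-R}\ge1-\exp\{-\sum V(X_s)/2\}$.

For the last claim, $V(u'\xi)$ is continuous and positive on the unit sphere, and $V(sX)\ge\min(1,s^2)V(X)$. ∎

The third lemma deals with a neutral block. When only $w_0$ is nonzero, it reduces to the classical fact that the $t$th power of such a block has singular values of orders $t^{k-1},t^{k-3},\ldots,t^{1-k}$ (cf. Schmid, 1973). Rescaling by powers of the time horizon is also familiar in control theory (Seidman, 1988). For a polynomial $P$, write $\|P\|_s=\max_{[s,s+1]}|P|$.

**Lemma 3** *Let $0\le j<k$, $t\ge1$ and $w_0\ge\cdots\ge w_t\ge0$, and put*

$$g_{k,j}(t)=t^{\,a(k-1-2j)}\sum_{s=0}^t(s+1)^{aj}w_s .$$

*Let $P(y)$ be a complex polynomial of degree less than $k$.*

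*(a) If $P$ is divisible by $y^j$, then $\sum_{s=0}^tw_s\|P\|_s^a\le Cg_{k,j}(t)\|P\|_t^a$.*

*(b) If $P$ is divisible by $(t+1-y)^{k-1-j}$, then $\sum_{s=0}^tw_s\|P\|_s^a\ge cg_{k,j}(t)\|P\|_t^a$.*

*The two subspaces have dimensions $k-j$ and $j+1$, and the constants depend only on $k$ and $a$.*

**Proof**. For a polynomial $R$ of degree at most $l$ and intervals $I_1\subset I_2$,

$$\max_{I_2}|R|\le C\Big(\frac{|I_2|}{|I_1|}\Big)^{l}\max_{I_1}|R|,\qquad\int_{I_1}|R|^a\ge c\,|I_1|\max_{I_1}|R|^a .$$

Both follow by mapping $I_1$ onto $[0,1]$ and using finite dimensionality.

If $P=y^jR$, then for $0\le s\le t$,

$$\|P\|_s\le(s+1)^j\max_{[0,t+1]}|R|\le C(s+1)^jt^{k-1-j}\|R\|_t\le C(s+1)^jt^{k-1-2j}\|P\|_t ,$$

which gives (a).

If $P=(t+1-y)^{k-1-j}R$, then $R$ has degree at most $j$ and $\|R\|_t\ge\|P\|_t$. For an integer $0\le v\le t$,

$$\max_{[0,v+1]}|P|\ge c\,t^{k-1-j}\max_{[0,(v+1)/2]}|R|\ge c\,t^{k-1-2j}(v+1)^j\|P\|_t .$$

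It follows that

$$\sum_{s=0}^v\|P\|_s^a\ge\int_0^{v+1}|P|^a\ge c\,t^{a(k-1-2j)}(v+1)^{aj+1}\|P\|_t^a\ge c\,t^{a(k-1-2j)}\sum_{s=0}^v(s+1)^{aj}\,\|P\|_t^a .$$

Multiplying by $w_v-w_{v+1}\ge0$, with $w_{t+1}=0$, and summing over $v$ gives (b). ∎

**Proof of Theorem 1**. In (a) we may assume $\sigma_t\to0$, since otherwise $d=m$. We may then replace $\sigma_t$ by $\sup_{s\ge t}\sigma_s$, which preserves (A1) and $q$. In (b) we take $\sigma_t=0$, for which (A2) is trivial and $d=d_0$. It is thus enough to show, for non-increasing $\sigma_t$, that (A1) gives $d^*\le d$ and that (A2) and (A3) give $d^*\ge d$.

Put $w_s=\sigma_s^a$ for $s\ge1$ and $w_0=\max(1,w_1)$, and define

$$H_t(u)=\sum_{s=0}^tw_s|(B')^{t-s}u|^a,\qquad h_r(t)=\inf_{\dim E=m-r}\ \sup_{u\in E,\ |u|\le1}H_t(u).$$

We have $\eta^t=B^t\eta^0+\sum_{s=1}^tB^{t-s}W^s$. Under (A1), Lemma 2 gives $V(u'\eta^t)\le V(u'B^t\eta^0)+CH_t(u)$, and the first term is small when $(B')^tu$ is small. By Lemma 1, $h_r(t)\to0$ then implies $\Delta_r(Y^t)\to0$. Under (A2) and (A3), Lemma 2 gives

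$$V(u'\eta^t)\ge c\min\Big\{1,\ |(B')^tu|^2+\sum_{s=1}^tw_s|(B')^{t-s}u|^a\Big\}, \tag{2}$$

and Lemma 1 gives the converse implication. It remains to show that $h_d(t)\to0$ and, if $d\ge1$, that $h_{d-1}(t)\not\to0$.

The matrix $B'$ has the same Jordan form as $B$. Decompose $u\in\mathbb C^m$ as $\sum_Ju_J$, using real bases for real blocks and conjugate bases for conjugate blocks. By equivalence of norms, $H_t(u)\asymp\sum_JH_t(u_J)$.

On a neutral block, $B'$ is similar to $\lambda$ times the shift $\pi(x)\mapsto\pi(x+1)$ on polynomials of degree less than $k$. If $u_J$ corresponds to $\pi$ and $P(y)=\pi(t+1-y)$, then $|(B')^{t-s}u_J|\asymp\|P\|_s$ for $0\le s\le t$. Lemma 3 therefore compares $H_t(u_J)$ with $g_{k,j}(t)|u_J|^a$.

We construct a subspace $E_t$ on which $H_t$ is small, block by block.

- If $\sigma_t\to0$, take the whole of each stable block. Here $\sum_sw_s\|J^{t-s}\|^a\to0$, being the convolution of a null sequence with a summable one.
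- In a neutral block with $d_J<k$, take the subspace of Lemma 3(a) with $j=d_J$. Since $j\ge\lceil k/2\rceil$, the number $\beta=a(2j+1-k)$ is positive. Since $1\le k-j\le q$, we have $(s+1)^{aj}w_s=o(s^{\beta-1})$. Hence $g_{k,j}(t)=t^{-\beta}o(t^\beta)\to0$.

The direct sum $E_t$ has dimension $m-d$. It is closed under conjugation, so it is the complexification of a real subspace of that dimension. Thus $h_d(t)\to0$.

We next construct a subspace $G_t$ on which $H_t$ is not small.

- Take the whole of each explosive block, where the term $s=0$ gives $H_t(u_J)\ge c|u_J|^a$.
- If $\sigma_t\not\to0$, take the whole of each stable block, where the term $s=t$ gives the same bound.
- In a neutral block, take the subspace of Lemma 3(b) with $j=d_J-1$. If $d_J=\lceil k/2\rceil$, then $k-1-2j\ge0$ and $g_{k,j}(t)\ge w_0$. Otherwise $d_J=k-q$, and monotonicity gives $g_{k,j}(t)\ge c\,t^{aq+1}\sigma_t^a$.

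The direct sum $G_t$ has dimension $d$. On it, $H_t(u)\ge c\chi_t|u|^a$, where $\chi_t=\min(1,t^{aq+1}\sigma_t^a)$ if $q$ is finite and $\chi_t=1$ otherwise. By the definition of $q$, $\chi_t\not\to0$.

The complexification of any real subspace $E$ of dimension $m-d+1$ meets $G_t$ in a unit vector $x+iy$, with $x,y$ in the unit ball of $E$. Since $a\le2$, we have $H_t(x+iy)\le H_t(x)+H_t(y)$. Hence $h_{d-1}(t)\ge c\chi_t$. ∎

Theorem 1(a) contains the earlier result. If $D^*$ exists, then there are no explosive blocks and every neutral block has $k=1$ and $\lambda=1$. For normal errors, (iii) then forces $\operatorname{var}(W^t)\to0$, so that $d=\operatorname{rank}(D^*)$. If also $Y^t$ converges, then so do the vectors $\Lambda\hat\eta^t$ from Lemma 1, because the characteristic function of $\varepsilon$ has no zeros. Their limit lies in an affine subspace of dimension at most $d$, so the limit of $Y^t$ is itself in $\mathcal F_d$. The new theorem needs only $\sigma_t\to0$ in this case, however slow the decay.

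Outside this case, the answer cannot be read from the eigenvalues. Suppose that four factors each have autoregressive coefficient one, and that each of the first three affects only the next. Then $B$ is a single neutral block. With normal errors of covariance $t^{-\beta}I$, the long-run dimension is four for $0\le\beta\le1$, three for $1<\beta\le3$, and two for $\beta>3$. No faster decay can reduce it further.

**Corollary** *Suppose that (A1) and (A3) hold, that $t^{1/a}\sigma_t\to0$, and that $B$ has spectral radius at most one. Then $d^*=m$ if and only if $B$ is similar to an orthogonal matrix. If in addition $B$ has nonnegative entries and a positive diagonal, then $d^*=m$ if and only if $B=I$.*

**Proof**. Here $q\ge1$ and $\sigma_t\to0$. So $d<m$ unless every block is neutral and of size one, in which case $d_0=m$. This is the first claim.

For the second, choose $0<x<1$ with $B-xI$ nonnegative. By the Perron–Frobenius theorem, $B-xI$ has spectral radius at most $1-x$. The only possible eigenvalue of $B$ on the unit circle is therefore one, and a diagonalizable matrix with all eigenvalues equal to one is the identity. ∎

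Thus, under these conditions and for any number of factors, a single positive effect of one factor on another is enough to lower the dimension.

## 3. Processes That Converge

If the process does converge, no assumption on the independent errors is needed. They may be heavy-tailed, need not decay, and may act in only some directions.

Let $\mathcal N$ be the orthogonal complement of the subspace $\{u:V(u'W^t)\to0\}$. It consists of the directions in which the errors persist, and $\mathcal N=\{0\}$ exactly when $W^t-c_t\to0$ in probability for some constants $c_t$. Let $n_1$ be the number of eigenvalues of $B$ of modulus one, counted with multiplicity.

**Theorem 2** *Suppose that (A3) holds and that $Y^t$ converges in distribution to $Y^*$. Then the powers of $B$ are bounded, $Y^*$ is distributed as $\Lambda\eta^*+\varepsilon$ for some $\eta^*$ independent of $\varepsilon$, and*

$$d^*=n_1+\dim(\mathcal N+B\mathcal N+\cdots+B^{m-1}\mathcal N).$$

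*This is also the least $r$ for which the distribution of $Y^*$ is in $\mathcal F_r$. In particular, when $D^*$ exists, $d^*=\operatorname{rank}(D^*)$ if and only if $W^t-c_t\to0$ in probability for some constants $c_t$.*

The second term is the controllability rank of Kalman (1963). The argument through characteristic functions is of the kind used for operator-decomposable laws (Urbanik, 1972).

**Proof**. The matrix $\Lambda$ has full column rank and the characteristic function of $\varepsilon$ has no zeros. By Lévy's continuity theorem, $\eta^t$ converges in distribution to some $\eta^*$. Lemma 2 gives

$$V(su'\eta^t)\ge c\min\{1,s^2|(B')^tu|^2\}. \tag{3}$$

By tightness the left side tends to zero as $s\to0$, uniformly in $t$. So the powers of $B$ are bounded. Accordingly $\mathbb R^m=\mathcal S\oplus\mathcal U$, where $(B')^t\to0$ on $\mathcal S$, and on the invariant subspace $\mathcal U$, of dimension $n_1$, the matrix $B'$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one.

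Let $K=\{u:V(u'\eta^*)=0\}$. Then $\kappa_r(\eta^*)=0$ exactly when $r\ge\operatorname{codim}K$. Also $\kappa_r(\eta^t)\to\kappa_r(\eta^*)$, since $V(u'\eta^t)\to V(u'\eta^*)$ uniformly on the unit ball. By Lemma 1, both dimensions in the statement equal $\operatorname{codim}K$. Put

$$K_0=\{u:(B')^ju\in\mathcal N^\perp\text{ for all }j\ge0\}=(\mathcal N+\cdots+B^{m-1}\mathcal N)^\perp .$$

It suffices to show that $K=\mathcal S\cap K_0$ and $\mathcal U\subset K_0$. For then $\mathcal S+K_0=\mathbb R^m$, and the codimensions add.

Let $\phi_t$, $\phi$ and $\psi_t$ be the squared moduli of the characteristic functions of $\eta^t$, $\eta^*$ and $W^t$. Then

$$\phi_t(u)=\phi_{t-1}(B'u)\,\psi_t(u),$$

and so $\phi(u)\le\phi(B'u)$. Moreover, $u\in\mathcal N^\perp$ if and only if $\psi_t(su)\to1$ for all $s$, or equivalently for all $s$ near zero.

If $u\in K$, then $\phi(su)=1$ for all $s$. This forces $\phi(sB'u)=1$ and $\psi_t(su)\to1$. Hence $K$ is invariant under $B'$ and contained in $\mathcal N^\perp$, so $K\subset K_0$. By (3), $K\subset\mathcal S$ as well. Conversely, if $u\in\mathcal S\cap K_0$, then $\phi(su)=\phi(s(B')^ju)$ for every $j$. Letting $j\to\infty$ gives $\phi(su)=1$, so $u\in K$.

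Finally, let $u\in\mathcal U$. There are integers $n_l\ge1$ with $(B')^{n_l}u\to u$, and so

$$\phi(su)\le\phi(sB'u)\le\phi(s(B')^{n_l}u)\to\phi(su).$$

Thus $\phi(sB'u)=\phi(su)$. This is positive for small $s$, so $\psi_t(su)\to1$ for such $s$. Hence $\mathcal U\subset\mathcal N^\perp$, and $\mathcal U\subset K_0$ by invariance. ∎

Theorem 2 also corrects a point in the earlier argument, in which convergence of $B^t$ is inferred from (i). Let $B\ne I$ be a rotation of the plane, let $\eta^0$ be standard normal, and let $W^t\sim N(0,4^{-t}I)$. Then (i)–(iii) hold, but $D^*$ does not exist and the limit has two factors. The existence of $D^*$ must therefore be assumed in the theorem and the two-factor corollary of VanderWeele and Batty (2023). Without it, $n_1$ takes the place of $\operatorname{rank}(D^*)$.

## 4. Finite Samples

At a finite time the lost factors are still faintly present, and one may ask whether $N$ independent respondents would reveal them. Let $\mu_1(t)\ge\cdots\ge\mu_m(t)$ be the eigenvalues of $\Sigma_t=\operatorname{var}(\eta^t)$.

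**Theorem 3** *Suppose that (A3) holds and that $\eta^0$ and the $W^t$ are normal. Let $r<m$ and $\ell=\min\{1,\mu_{r+1}(t)\}$.*

*(a) There is $Q\in\mathcal F_r$ such that samples of size $N$ from $Y^t$ and from $Q$ are within total variation distance $C\sqrt N\,\ell$.*

*(b) For each $0<\alpha<1$ there is a test with level at most $\alpha$ over all of $\mathcal F_r$ that fails to reject, on a sample from $Y^t$, with probability at most $C/(\alpha\sqrt N\,\ell)$. The test depends on the model only through the two sets of indicators in (A3).*

*(c) Suppose that all eigenvalues of $\operatorname{var}(W^t)$ are of order $\delta^{2t}$, where $0<\delta<1$, and that $d_0<m$. Then $d^*=d_0$, and*

$$\mu_{d_0+1}(t)\asymp\begin{cases}t^{-2}&\text{if some neutral block has even size,}\\ t^{-4}&\text{if none does, but some neutral block has size at least three,}\\ t^{\nu}\theta^{2t}&\text{otherwise.}\end{cases}$$

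*Here $\theta$ is the larger of $\delta$ and the greatest modulus $\rho_0$ of an eigenvalue of a stable block. If $\bar k$ is the largest size of a block of modulus $\rho_0$, then $\nu$ is $0$, $2\bar k-1$ or $2\bar k-2$ according as $\delta>\rho_0$, $\delta=\rho_0$ or $\delta<\rho_0$.*

**Proof**. (a) We may assume $\mu_{r+1}(t)\le1$. Obtain $\hat\Sigma$ from $\Sigma_t$ by setting its $m-r$ smallest eigenvalues to zero. Let $Q$ be normal with the mean of $Y^t$ and covariance $S=\Lambda\hat\Sigma\Lambda'+\Psi$. Since $S\ge\Psi$, the eigenvalues $x_i$ of $S^{-1/2}\Lambda(\Sigma_t-\hat\Sigma)\Lambda'S^{-1/2}$ lie in $[0,C\ell]$. The Kullback–Leibler divergence of the distribution of $Y^t$ from $Q$ is $\frac12\sum\{x_i-\log(1+x_i)\}\le C\ell^2$. Additivity over respondents and Pinsker's inequality give the claim.

(b) For a distribution $P$ on $\mathbb R^p$, put

$$T(P)=\inf_{\dim E=m-r}\ \sup_{u\in E}\ \sup_{v,x,y}\left|P(u'Y_{(1)}\le x,\ v'Y_{(2)}\le y)-P(u'Y_{(1)}\le x)\,P(v'Y_{(2)}\le y)\right|.$$

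The independence argument in Lemma 1 shows that $T$ vanishes on $\mathcal F_r$.

Now let $P$ be the distribution of $Y^t$. For any $E$ of dimension $m-r$, the subspace $\Lambda_1'E$ contains a unit vector $z$ with $z'\Sigma_tz\ge\mu_{r+1}(t)$. Take $u=(\Lambda_1')^{-1}z$ and $v=(\Lambda_2')^{-1}z$. Then $u'Y_{(1)}$ and $v'Y_{(2)}$ are jointly normal, with correlation $\varrho\ge z'\Sigma_tz/(z'\Sigma_tz+C)\ge c\ell$. The probability that both lie below their means is $1/4+\arcsin(\varrho)/(2\pi)$. Hence $T(P)\ge c\ell$.

Let $P_N$ be the empirical distribution of a sample from an arbitrary $P$. For a class $\mathcal A$ of sets with finite Vapnik–Chervonenkis dimension, $\mathbb E\sup_{A\in\mathcal A}|P_N(A)-P(A)|\le C/\sqrt N$, with $C$ depending only on that dimension (Vershynin, 2018, Theorem 8.3.23). Applying this to intersections of at most two half-spaces gives $\mathbb E|T(P_N)-T(P)|\le C_1/\sqrt N$.

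Reject when $T(P_N)>C_1/(\alpha\sqrt N)$. By Markov's inequality the level is at most $\alpha$. If the threshold is at most $T(P)/2$, the same inequality bounds the probability of not rejecting by $2C_1/\{\alpha\sqrt N\,T(P)\}$. If not, this bound exceeds one.

(c) Here $a=2$ and $q=\infty$, so $d^*=d_0$, and $u'\Sigma_tu\asymp H_t(u)$ with $w_s=\delta^{2s}$. For a neutral block with $k\ge2$, put $\ell_J=g_{k,\lceil k/2\rceil}(t)$. This is of order $t^{-2}$ for even $k$ and $t^{-4}$ for odd $k$. For a stable block, put $\ell_J=\sum_{s=0}^t\delta^{2s}\|J^{t-s}\|^2$.

The subspace $E_t$ in the proof of Theorem 1 and the Courant–Fischer formula give $\mu_{d_0+1}(t)\le C\max_J\ell_J$. For the reverse inequality, enlarge $G_t$ by one dimension within a block attaining the maximum. In a neutral block, use Lemma 3(b) with $j=\lceil k/2\rceil$. In a stable block, adjoin the basis vector on which $H_t$ is largest. The enlarged subspace has dimension $d_0+1$, and on it $H_t(u)\ge c\max_J\ell_J\,|u|^2$.

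The stated orders follow because a block with $\lambda\ne0$ has $\|J^n\|\asymp(n+1)^{k-1}|\lambda|^n$, while the powers of a block with $\lambda=0$ eventually vanish. ∎

The sample size needed to reject $r$ factors is therefore of order $\ell^{-2}$, and no choice of test improves on this. In the three cases of (c), a study of size $N$ loses sight of the additional factors after a time of order

$$N^{1/4},\qquad N^{1/8},\qquad\text{or}\qquad\frac{\log N}{4\log(1/\theta)} .$$

This bears on the simulations of VanderWeele and Batty (2023). There $B$ has eigenvalues $0.8\pm\gamma$ with $\gamma\in\{0.1,0.35,0.5\}$, and the errors have standard deviation proportional to $\delta^t$ with $\delta\in\{0.65,0.8,0.9\}$. For the two larger values of $\gamma$, the matrix $D^*$ does not exist, while Theorem 1 gives $d^*=1$. In every setting,

$$\mu_2(t)\asymp\sum_{s=0}^t\delta^{2s}(0.8-\gamma)^{2(t-s)}\asymp\theta^{2t},\qquad\theta=\max(\delta,\,0.8-\gamma).$$

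Multiplying $N$ by three thus delays the time at which $\sqrt N\theta^{2t}=1$ by $\log3/\{4\log(1/\theta)\}$ steps. Table 1 sets this beside the delays reported for the $\chi^2$ test. The comparison is only illustrative, since Theorem 3 determines orders of magnitude and does not concern that particular test.

**TABLE 1** Delay in the loss of the second factor when $N$ rises from 1000 to 3000. Reported values are differences of means in Table 1 of VanderWeele and Batty (2023). Triples refer to $\gamma=0.1,\ 0.35,\ 0.5$.

| $\delta$ | $\log3/\{4\log(1/\theta)\}$ | Reported |
|---|---|---|
| 0.9 | 2.61, 2.61, 2.61 | 2.45, 2.45, 2.49 |
| 0.8 | 1.23, 1.23, 1.23 | 1.20, 0.87, 0.95 |
| 0.65 | 0.77, 0.64, 0.64 | 0.85, 0.44, 0.40 |

## 5. Some Generalizations

In (1) the measurement error has a fixed scale, so the reliability of the items changes as the factors grow or shrink. One might instead suppose that the items measure relative standing in the population:

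$$Y^t=\Lambda\eta^t/\tau_t+\varepsilon,\qquad\tau_t^2=\operatorname{tr}\Sigma_t. \tag{4}$$

Let $\rho$ be the spectral radius of $B$. Among the blocks with $|\lambda|=\rho$, let $b$ be the number that have the largest size.

**Theorem 4** *In model (4), suppose that $\rho>0$, that (A3) holds, and that $\eta^0$ has finite variance. Suppose also that $\operatorname{var}(u'W^t)\le C\sigma_t^2|u|^2$ and that (A2) holds with $a=2$, for an arbitrary sequence $\sigma_t\ge0$. Then*

$$d^*=\begin{cases}b&\text{if }\sigma_t/\tau_t\to0,\\ m&\text{otherwise.}\end{cases}$$

*If $\sigma_t=\delta^t$ with $\delta>0$, the first case occurs exactly when $\delta\le\rho$.*

**Proof**. Put $\sigma_0=1$. Letting $u\to0$ in (A2) shows that $\operatorname{var}(u'W^t)\asymp\sigma_t^2|u|^2$, so

$$\tau_t^2\asymp\sum_{s=0}^t\sigma_s^2\|B^{t-s}\|^2.$$

By the Jordan form, $\|B^n\|\asymp(n+1)^{k-1}\rho^n$, where $k$ is the common size of the $b$ dominant blocks. The subspace $E=\{u:|(B')^nu|=o(\|B^n\|)\}$ is defined by the vanishing of one coordinate in each of these blocks, and so has codimension $b$. On $E^\perp$ we have $|(B')^nu|\ge c\|B^n\||u|$ for all $n$. For large $n$ this follows from the Jordan form, and for the remaining $n$ from $\ker(B')^n\subset E$.

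Applying (2) to $u/\tau_t$ gives $V(u'\eta^t/\tau_t)\ge c$ for all unit vectors in $E^\perp$. By Lemma 1, $d^*\ge b$. If $\sigma_t/\tau_t\not\to0$, the term $s=t$ gives such a bound for all unit vectors along a subsequence, and so $d^*=m$.

Suppose that $\sigma_t/\tau_t\to0$. Since $\|B^{n+1}\|\ge c\|B^n\|$, we have $\tau_{t+1}\ge c\tau_t$. Hence $\sigma_{t-n}/\tau_t\to0$ for each fixed $n$. Given $\epsilon>0$, choose $n_0$ such that $|(B')^nu|\le\epsilon\|B^n\|$ for all unit $u\in E$ and $n\ge n_0$. Splitting the variance at lag $n_0$ gives $\operatorname{var}(u'\eta^t)/\tau_t^2\le C\epsilon^2+o(1)$, uniformly in these $u$. Thus $\kappa_b(\eta^t/\tau_t)\to0$, and $d^*\le b$.

Finally, if $\sigma_t=\delta^t$, then $\tau_t^2/\sigma_t^2\asymp\sum_{n\le t}\delta^{-2n}\|B^n\|^2$. This diverges exactly when $\delta\le\rho$. ∎

For almost every $B$, the number $b$ is one or two, however many factors there are. It is one if $B$ is nonnegative and some power of $B$ is positive. For such a matrix with $\rho\ge1$, a single factor eventually suffices even when the error variance is constant.

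Two further extensions follow from the lemmas. First, the effects may vary with time. For arbitrary matrices $B_t$ and arbitrary independent errors in (1), write $W^0=\eta^0$. If $\Lambda$ is as in (A3), Lemmas 1 and 2 show that $\Delta_r(Y^t)\to0$ if and only if

$$\inf_{\dim E=m-r}\ \sup_{u\in E,\ |u|\le1}\ \sum_{s=0}^tV(u'B_t\cdots B_{s+1}W^s)\to0. \tag{5}$$

Second, a fixed number of additional waves does not restore the lost factors. Suppose that (A1) holds in (1) with $\sigma_t\to0$, and that measurement errors are independent across waves. For fixed $n$, the stacked vector $(Y^t,\ldots,Y^{t+n})$ is the sum of $(\Lambda\eta^t,\ldots,\Lambda B^n\eta^t)$, the measurement errors, and a fixed linear function of $W^{t+1},\ldots,W^{t+n}$. After centring, the last term tends to zero in probability, so replacing it by a constant changes the distribution by $o(1)$ in total variation. The proof of Theorem 1 gave $\kappa_d(\eta^t)\to0$. By Lemma 1, the distance of the stacked vector from a model with $d$ factors in total, with loadings allowed to differ by wave, therefore tends to zero.

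## 6. Discussion

The loss of dimension under causal effects does not depend on equilibrium, on normality, or on very rapid decay of the errors. With measurement error on a fixed scale, it is governed by the Jordan form of $B$ and the rate of decay. With factors measured relative to the population, it is governed by the share of the variance that is new at each step. The lower bounds also show when the concern does not apply. In model (1) under (A3), errors that stay bounded away from zero in every direction keep all $m$ factors visible.

Some limits of the results should be noted. The formula in Theorem 1(c) requires errors of comparable size in all directions and a monotone scale. For other errors, when the process does not converge, we have only the bounds in Theorem 1(a) and (b) and the exact but less explicit criterion (5). Theorem 3 concerns normal processes, and its test is intended to establish the rate and not for routine computation.

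For scale development, the main practical point is the timing of data collection. In the geometric case of Theorem 3, the sample size needed to see the second factor grows exponentially with the time for which the factors have interacted. Data collected early in the process may then be far more informative about dimensionality than a much larger sample collected later.
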